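# A sharp width–loss trade-off for efficient training of unit-readout ReLU networks on nearly orthonormal teachers, assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much overparameterisation polynomial-time training requires in the teacher–student model $\sum_{k=1}^K \mathrm{ReLU}(w_k\cdot x)$, with Gaussian inputs, unit readouts and no biases. We take the worst case over nearly orthonormal teachers of width $M$, for which a zero-loss student already exists at $K=M$. Assume NP ≠ RP, fix $\varepsilon\in(0,1]$ and let $M$ be large. We prove that the smallest population loss a polynomial-time algorithm can guarantee at width $K=\lfloor(2-\varepsilon)M\rfloor$ is, up to absolute constants,
$$\psi(\varepsilon)=\frac{\varepsilon^2}{(1+\ln(1/\varepsilon))^4}.$$
At $K=2M$ any inverse-polynomial loss is attainable, so the computational threshold is a factor of two. Both bounds come from a quantitative analysis of how a network compensates for anti-aligned units. Without any complexity assumption, the same analysis gives explicit teachers whose spurious minima, up to width $(2-\varepsilon)M$, lie behind barriers that do not vanish as $M$ grows.

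## 1 Introduction

Networks are usually trained with more units than the target requires, because the extra units make optimisation easier. Mean-field theory supports this practice at infinite width (Chizat & Bach, 2018; Mei et al., 2018). It does not say how many extra units are needed, or what is lost by using fewer.

The Gaussian teacher–student model is the standard setting for these questions. For orthonormal teachers, Safran & Shamir (2018) found spurious minima at equal widths and observed that one or two extra units help greatly. Huang, Loureiro & Sarao Mannelli (2026) described the minima through summary statistics. Some student units point opposite to their teacher units, the other units shift to compensate, and the number of anti-aligned units sets the loss level. They also found that the higher levels survive mild overparameterisation. This leaves open whether anti-alignment is only a weakness of gradient flow, and how much width overcomes it.

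We answer these questions for all polynomial-time algorithms, in the worst case over teachers whose Gram matrix is bounded and entrywise close to the identity. Our **main contributions**, for fixed $\varepsilon\in(0,1]$ and large teacher width $M$, are:

- We reduce the low-loss landscape to a problem about one vector in $[-1,1]^M$, and bound the cost of compensation from both sides (Results 1 and 2).
- We give explicit teachers with spurious minima behind barriers of order at least $\varepsilon^2$, at every width from $M$ to $(2-\varepsilon)M$ (Result 3).
- We prove that, unless NP = RP, no polynomial-time algorithm guarantees loss $c\,\psi(\varepsilon)$ at width $(2-\varepsilon)M$ (Result 4). This floor does not decay with $M$.
- We give a polynomial-time algorithm that reaches loss $C\,\psi(\varepsilon)$ at that width, matching the floor including its logarithm (Result 5). The factor-two threshold also holds for signed readouts trained with small weight decay (Result 6).

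In this worst case, a student 99% wider than its teacher improves the attainable loss only by a constant factor. A student twice as wide can drive it to zero.

### Further related works

**Landscapes of two-layer networks.** Safran et al. (2021) and Arjevani & Field (2022) show how extra units turn particular minima into saddles. For orthonormal teachers, the families studied by Arjevani and Field have loss of order $1/M$ (one anti-aligned unit) or of order $1$ (all or nearly all units anti-aligned). Our floor has the order of the higher level. Zimmermann et al. (2026) construct a spurious minimum for a planar teacher that persists at every width. These results concern particular minima and do not restrict general algorithms.

**Efficient algorithms.** Teachers with robustly linearly independent weights can be learned at their own width (Ge et al., 2018; Awasthi et al., 2021). The work closest to ours is that of Awasthi et al. Without linear independence, they recover the teacher units up to sign and repair the resulting linear error using two extra units with unrestricted readouts. Unit readouts do not allow that repair. Our guarantee at $K=2M$ is an easy consequence of their approach; the new results concern smaller widths.

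**Hardness of training.** Classical NP-hardness uses adversarial data (Blum & Rivest, 1992), and Livni et al. (2014) proposed overparameterisation as a way around it. For Gaussian inputs there are correlational statistical query lower bounds (Diakonikolas et al., 2020; Goel et al., 2020) and cryptographic ones (Li et al., 2024). These use teachers with signed readouts and apply equally at every student width, so they do not locate a width threshold. Lee (2026) proves that neuron minimisation is NP-hard with two hidden layers.

**Proof techniques.** Our reduction adapts the encoding of Label Cover in a subspace due to Guruswami et al. (2016) and Briët et al. (2017), with the smoothing device of Khot (2002). Our algorithm combines correlation reduction (Barak et al., 2011; Raghavendra & Tan, 2012) with clipped Gaussian rounding (Charikar & Wirth, 2004; see also Rothvoss, 2017). Zhou et al. (2021) used test functions to locate student units near teacher units.

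## 2 Problem Formulation and Summary Statistics Description

Inputs are $x\sim\mathcal N(0,I_d)$, and we absorb the factor $1/\sqrt d$ into the weights. The student and its population loss against a target $f$ are
$$\phi(x,W)=\sum_{k=1}^K\mathrm{ReLU}(w_k\cdot x),\qquad \mathcal L(W)=\tfrac12\,\mathbb E\big(\phi(x,W)-f(x)\big)^2 .$$
By homogeneity, this covers all non-negative readouts. We consider targets
$$f(x)=\tfrac12\sum_{m=1}^M|v_m\cdot x|+\tfrac12\,\ell\cdot x. \tag{1}$$
Let $V$ have columns $v_m$. Since $\mathrm{ReLU}(r)=(|r|+r)/2$, if $\ell=Vs$ for some $s\in\{\pm1\}^M$ then $f=\sum_m\mathrm{ReLU}(s_mv_m\cdot x)$. In that case we call $f$ a *teacher* of width $M$. The summary statistics are $Q_{kl}=w_k\cdot w_l$, $R_{km}=w_k\cdot v_m$ and $T=V^\top V$.

**Definition (Near orthonormality).** *A target is nearly orthonormal if $\|T\|\le5$ and $\|T-I\|_{\max}\le M^{-2/5}$. These norms are the operator norm and the largest absolute entry.*

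All targets below are nearly orthonormal. The class contains orthonormal teachers and, with high probability, Gaussian teachers with $d\ge M$.

**Definition (Efficient learner).** *An efficient learner is a randomised algorithm that runs in time polynomial in $d$ and $M$ and outputs a student. It guarantees loss $L$ on a class of teachers if, for all large $M$ and every teacher in the class, its output has $\mathcal L\le L$ with probability at least $2/3$.*

Our algorithms use only samples $(x,f(x))$. Our lower bound holds even if the learner is given $V$ and $\ell$, but not $s$. Such a learner can simulate samples, queries, and values or gradients of $\mathcal L$ to polynomially many bits.

Throughout, $c,C>0$ are absolute constants that may change between lines, $M$ is sufficiently large, and $o(\cdot)$ refers to $M\to\infty$.

**Orientations.** For $t\in[-1,1]^M$, consider the student with units
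$$\tfrac{1+t_m}{2}\,v_m\quad\text{and}\quad-\tfrac{1-t_m}{2}\,v_m,\qquad m=1,\dots,M. \tag{2}$$
It reproduces the even part of $f$, and its linear part is $\frac12Vt\cdot x$. Call coordinate $m$ *committed* if $|t_m|=1$. A committed coordinate uses one nonzero unit and any other uses two, so width $K$ forces $2M-K$ commitments. Define the *defect*
$$D(t)=|\ell-Vt|^2/M .$$

A general student need not have the form (2). We measure its orientation by
$$\tau_m(W)=\sum_{k:\,w_k\ne0}\frac{R_{km}^3}{Q_{kk}\,T_{mm}^{3/2}},$$
which is continuous in $W$.

**Result 1 (The loss controls the defect).** *Let $M\le K\le2M$ and $\mathcal L(W)\le1$. There is $t\in[-1,1]^M$ with at least $2M-K$ committed coordinates such that*
$$|t-\tau(W)|^2=o(M),\qquad D(t)\le C\sqrt{\mathcal L(W)}+o(1).$$
*The error terms are uniform over students and nearly orthonormal targets.*

The converse makes the compensation mechanism of Huang et al. quantitative.

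**Result 2 (Cost of compensation).** *Let $t\in[-1,1]^M$, $z=\ell-Vt$ and $D=D(t)$.*

*(a) If $t\in\{\pm1\}^M$ and $D\le20$, the student $w_m=t_mv_m+z/M$ has $\mathcal L\le CD$.*

*(b) Suppose $1-|t_m|\ge a>0$ on a set $P$ with $|P|\ge M/2$, and $D\le a^2$. Add $z/(2|P|)$ to both units in (2) for every $m\in P$. The resulting student has $\mathcal L\le C(D^2/a^2+M^{-1/2})$.*

Without compensation, the loss of (2) is $MD/8$. Shifting single units reduces this to $O(D)$. Shifting opposite pairs reduces it to $O(D^2)+o(1)$ when $a$ is of order one, because the first-order errors within each pair cancel. Result 1 shows that no arrangement of units beats this quadratic rate.

## 3 Landscape geometry and consequences for optimisation

### 3.1 Landscape Characterisation

Reversing the orientation of almost all units at negligible loss may require passing through states in which almost no coordinate is committed. Such states need nearly $2M$ units.

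**Result 3 (Barriers below twice the width).** *Fix $\varepsilon\in(0,1]$. For all large $M$ there is an explicit teacher with $d=M$ and $\|T-I\|_{\max}\le2/M$ that has the following property. For every $M\le K\le(2-\varepsilon)M$, the loss has a local minimum of value at least $c\varepsilon^6$. Every continuous path from it to a global minimum climbs by at least $c\varepsilon^2$.*

This result needs no complexity assumption, but a good initialisation could avoid these minima. We next give an obstruction that applies to every efficient method.

### 3.2 Computational Characterisation

Write $\lambda=1/(1+\ln(1/\varepsilon))$, so that $\psi(\varepsilon)=\varepsilon^2\lambda^4$.

**Result 4 (Loss floor).** *There is an absolute constant $c>0$ such that the following holds for all fixed $\varepsilon\in(0,1]$ and integers $q\ge2$. Unless NP = RP, no efficient learner using $K\le(2-\varepsilon)M$ units guarantees loss $c\,\psi(\varepsilon)$ on nearly orthonormal teachers.*

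*This remains true for teachers with $d=M$ whose Gram matrix is an orthogonal projector of corank at most $M^{1/q}$ with $\|T-I\|_{\max}\le M^{-1+1/q}$.*

For $q\ge3$, these teachers are entrywise closer to orthonormal than Gaussian teachers in the same dimension. The difficulty comes from the small kernel of $T$.

**Result 5 (Matching algorithm).** *There is an absolute constant $C$ such that, for each fixed $\varepsilon\in(0,1]$, an efficient learner using $K=\lfloor(2-\varepsilon)M\rfloor$ units guarantees loss $C\,\psi(\varepsilon)$ on nearly orthonormal teachers. With $K=2M$, any loss $\eta>0$ can be guaranteed in time polynomial in $d$, $M$ and $1/\eta$.*

**Origin of the formula.** The following picture guides both proofs. On hard instances, the efficiently computable solutions of $Vy=\ell$ have Gaussian-like entries. To commit a fraction $\varepsilon$ of the coordinates, the learner must scale $y$ until that fraction reaches $\pm1$. Gaussian tails then overshoot by about $\lambda$, so clipping leaves a defect of order $\varepsilon\lambda^2$. Compensation squares the defect, which gives $\varepsilon^2\lambda^4$.

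**Training both layers.** Now let the student be $\sum_k\nu_k\mathrm{ReLU}(w_k\cdot x)$ with $\nu_k\in\mathbb R$, and consider the objective
$$J=\mathcal L+\tfrac\beta2\sum_k(\nu_k^2+|w_k|^2).$$
The teacher itself, with balanced layers, attains $J^*=\beta\sum_m|v_m|$.

**Result 6 (Weight decay).** *Fix $\varepsilon\in(0,1]$, let $\kappa=c\sqrt{\psi(\varepsilon)}$ for a sufficiently small absolute constant $c$, and fix $0<\beta\le\kappa$. On nearly orthonormal teachers, an efficient learner can guarantee $J\le J^*+\beta\kappa$ with $2M$ units. Unless NP = RP, none can do so with $K\le(2-\varepsilon)M$ units.*

## 4 Conclusions

Assuming NP ≠ RP, we have determined up to absolute constants the best loss that efficient training can guarantee on nearly orthonormal teachers, at every fixed width ratio between one and two. In this worst case, anti-alignment obstructs every efficient algorithm until the width ratio reaches two.

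The scope has three limits. The hard teachers have singular Gram matrices, and well-conditioned teachers are efficiently learnable at $K=M$. Some control of the readouts is needed, since two extra units suffice when they are signed and unpenalised. Finally, the matching algorithm is not gradient descent, and the constants are far from optimised. Whether gradient methods attain the same curve remains open.

## References

- Arjevani, Y., Field, M. (2022). Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088.
- Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- Awasthi, P., Tang, A., Vijayaraghavan, A. (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
- Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
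- Bhaskara, A., Charikar, M., Moitra, A., Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.
- Blum, A., Rivest, R. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*.
- Briët, J., Regev, O., Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*.
- Charikar, M., Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.
- Chizat, L., Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Diakonikolas, I., Kane, D., Kontonis, V., Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
- Ge, R., Lee, J., Ma, T. (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- Goel, S., Gollakota, A., Jin, Z., Karmalkar, S., Klivans, A. (2020). Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. *ICML*.
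- Guruswami, V., Raghavendra, P., Saket, R., Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*.
- Huang, J., Loureiro, B., Sarao Mannelli, S. (2026). Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
- Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*.
- Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.
- Li, S., Zadik, I., Zampetakis, M. (2024). On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
- Livni, R., Shalev-Shwartz, S., Shamir, O. (2014). On the computational efficiency of training neural networks. *NeurIPS*.
- Mei, S., Montanari, A., Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
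- Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*
- Safran, I., Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.
- Safran, I., Yehudai, G., Shamir, O. (2021). The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*.
- Zhou, M., Ge, R., Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*.
- Zimmermann, J. P., Balakin, A., Grillo, M., Loho, G. (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

# Appendix

- **A** proves that the loss controls the defect (Result 1).
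- **B** analyses compensation (Result 2).
- **C** constructs the barriers (Result 3).
- **D** proves the loss floor (Result 4).
- **E** gives the algorithm (Result 5).
- **F** treats weight decay (Result 6).

## A From students to orientations

### A.1 Preliminaries

Discard zero units and set $u_k=w_k/|w_k|$ and $\bar v_m=v_m/|v_m|$. Let $G_{mn}=\bar v_m\cdot\bar v_n$. Its entrywise power $G^{\circ j}$ is the Gram matrix of the tensors $\bar v_m^{\otimes j}$. Tensor norms are Euclidean.

Near orthonormality gives $|v_m|=1+o(1)$, $|G_{mn}|\le2M^{-2/5}$ for $m\ne n$, and
$$\|G^{\circ j}\|\le6\quad(j\ge1),\qquad \|G^{\circ j}-I\|=o(1)\quad(j\ge3). \tag{3}$$
The first bound holds because entrywise multiplication by a correlation matrix does not increase the operator norm. The second follows by bounding row sums. We also use $\sum_m\langle B,\bar v_m^{\otimes j}\rangle^2\le\|G^{\circ j}\|\|B\|^2$ for any tensor $B$.

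The even normalised Hermite coefficients $\hat\sigma_j$ of ReLU are all nonzero, and orthogonality gives
$$\mathcal L=\tfrac18\Big|\sum_kw_k-\ell\Big|^2+\tfrac12\sum_{j\text{ even}}\hat\sigma_j^2\|\Delta_j\|^2,\qquad \Delta_j=\sum_k|w_k|u_k^{\otimes j}-\sum_m|v_m|\bar v_m^{\otimes j}. \tag{4}$$
Hence $\|\Delta_j\|\le C\sqrt{\mathcal L}$ for even $j\le8$. When $\mathcal L\le1$, the case $j=0$ gives $\sum_k|w_k|=M+o(M)$. In this notation, $\tau_m=\sum_k|w_k|(u_k\cdot\bar v_m)^3$.

### A.2 Proof of Result 1

**Step 1: the linear part.** Fix a unit vector $z$ and set
$$A=\sum_m(z\cdot\bar v_m)\bar v_m^{\otimes3},\qquad F(u)=z\cdot u-\langle A,u^{\otimes3}\rangle .$$
By (3), $\|A\|\le6$. So $F^2$ is a sum of forms of degrees 2, 4 and 6, whose tensors $z\otimes z$, $-2z\otimes A$ and $A\otimes A$ have bounded norms.

We have $F(\bar v_n)=-\sum_{m\ne n}G_{nm}^3(z\cdot\bar v_m)$, and hence $\sum_nF(\bar v_n)^2\le6\|G^{\circ3}-I\|^2=o(1)$. Therefore (4) gives
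$$\sum_k|w_k|F(u_k)^2\le C\sqrt{\mathcal L}+o(1).$$
Also $\sum_k|w_k|F(u_k)=z\cdot(\sum_kw_k-\sum_m\tau_m\bar v_m)$. Apply Cauchy–Schwarz, maximise over $z$, and use $|\sum_kw_k-\ell|^2\le8$. This yields
$$\frac1M\Big|\ell-\sum_m\tau_m\bar v_m\Big|^2\le C\sqrt{\mathcal L}+o(1). \tag{5}$$

**Step 2: most of the mass lies near the teacher lines.** Let
$$g_m=\sum_k|w_k|(u_k\cdot\bar v_m)^8=\sum_n|v_n|G_{mn}^8+\langle\Delta_8,\bar v_m^{\otimes8}\rangle .$$
The first term on the right is $1+o(1)$, and the squares of the second sum to at most $C$. Thus $\|g-\mathbf 1\|_1=o(M)$.

Let $m(k)$ maximise $|u_k\cdot\bar v_m|$, and call the maximum $\rho_k$. By (3),
$$\sum_m(u_k\cdot\bar v_m)^8\le\rho_k^2\sum_m(u_k\cdot\bar v_m)^6\le(1+o(1))\rho_k^2 .$$
Summing with weights $|w_k|$ gives $\sum_k|w_k|(1-\rho_k^2)=o(M)$. Put $\iota_k=\sqrt{1-\rho_k^2}+2M^{-2/5}$. By Cauchy–Schwarz, $\sum_k|w_k|\iota_k=o(M)$.

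For $m\ne m(k)$ we have $|u_k\cdot\bar v_m|\le\iota_k$. Hence
$$\sum_{m\ne m(k)}|u_k\cdot\bar v_m|^3\le6\iota_k,\qquad 1-\rho_k^3\le1-\rho_k^8\le4\iota_k .$$
Define the mass and signed mass assigned to line $m$ by
$$h_m=\sum_{m(k)=m}|w_k|,\qquad \tilde t_m=\sum_{m(k)=m}|w_k|\,\mathrm{sgn}(u_k\cdot\bar v_m).$$
The preceding bounds give $\|\tau-\tilde t\|_1+\|g-h\|_1=o(M)$. In particular, $\|h-\mathbf 1\|_1=o(M)$.

**Step 3: counting commitments.** Put $t_m=\tilde t_m/h_m$ if $h_m>0$, and $t_m=1$ otherwise. Then $|t_m|\le1$ and $|t_m-\tilde t_m|\le|1-h_m|$.

Let $n_0$ and $n_1$ count the lines assigned zero units and one unit. With the convention $\mathrm{sgn}(0)=1$, all these coordinates are committed, and $n_0\le\|h-\mathbf 1\|_1=o(M)$. Since $K\ge n_1+2(M-n_0-n_1)$, we have $n_0+n_1\ge2M-K-n_0$. Setting at most $n_0$ further coordinates to $1$ gives $2M-K$ commitments and keeps $\|t-\tau\|_1=o(M)$.

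Finally, $|\tau_m|\le\sum_k|w_k|(u_k\cdot\bar v_m)^2\le C$ by (3) and the bound on $\Delta_2$. Hence $|t-\tau|^2=o(M)$. It follows that $|Vt-\sum_m\tau_m\bar v_m|^2=o(M)$, and (5) completes the proof. ∎

## B Compensation

Write $X_m=v_m\cdot x$. For a unit vector $\hat z$, let $Z=\hat z\cdot x$ and $N_\theta=\#\{m:|X_m|\le\theta|Z|\}$.

**Lemma B.** *If $\theta\le1/4$, then $\mathbb E[Z^2N_\theta^2]\le C(M^2\theta^2+M\theta)$. For $t\in\{\pm1\}^M$ and $S=\sum_mt_m\,\mathrm{sgn}X_m$, we have $\mathbb E[Z^2S^2]\le CM$.*

*Proof.* For $m\ne n$, write $Z=Z_\parallel+Z'$, where $Z_\parallel=\alpha X_m+\alpha'X_n$ and $Z'$ is independent of $(X_m,X_n)$. The covariance of $(X_m,X_n)$ is $I+o(1)$, so its density is bounded and $|\alpha|+|\alpha'|\le2$.

If $|X_m|,|X_n|\le\theta|Z|$, then $|Z|\le2|Z'|$. Conditioning on $Z'$ shows that the pair $(m,n)$ contributes at most $C\theta^2$ to $\mathbb E[Z^2N_\theta^2]$. The same argument with one variable bounds each diagonal term by $C\theta$.

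For the second claim, $\mathbb E[\mathrm{sgn}X_m\,\mathrm{sgn}X_n]=\frac2\pi\arcsin G_{mn}$. The function $\frac2\pi\arcsin$ is a convex combination of odd powers, so (3) gives $\mathbb ES^2\le6M$. Conditioning on $(X_m,X_n)$ gives
$$\big|\mathbb E[(Z^2-1)\,\mathrm{sgn}X_m\,\mathrm{sgn}X_n]\big|\le2\,\mathbb EZ_\parallel^2\le C\big((\hat z\cdot v_m)^2+(\hat z\cdot v_n)^2\big).$$
These bounds sum to at most $CM$, and the terms with $m=n$ vanish. ∎

**Proof of Result 2.** If $z=0$, the loss is zero. Otherwise let $\delta$ be the shift added to the units, and write $Y=\delta\cdot x=|\delta|Z$. In both cases $|\delta|^2\le D/M$, and the student weights sum to $\ell$. Only the even part contributes to the error.

(a) We have $|t_mX_m+Y|-|X_m|=Yt_m\,\mathrm{sgn}X_m+r_m$. Here $0\le r_m\le2|Y|$, and $r_m=0$ when $|X_m|>|Y|$. Lemma B with $\theta=|\delta|$ gives
$$\mathcal L\le C\frac DM\big(M+MD+\sqrt{MD}\big)\le CD .$$

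(b) Let $a_m^\pm=(1\pm t_m)/2$, which is at least $a/2$ on $P$. The error is $\frac12\sum_{m\in P}r_m$, where
$$r_m=|a_m^+X_m+Y|+|a_m^-X_m-Y|-|X_m| .$$
Again $0\le r_m\le2|Y|$, and now $r_m=0$ when $a|X_m|>2|Y|$. Lemma B with $\theta=2|\delta|/a\le2/\sqrt M$ gives
$$\mathcal L\le C\frac DM\Big(\frac{MD}{a^2}+\sqrt M\Big)\le C\Big(\frac{D^2}{a^2}+M^{-1/2}\Big).\qquad∎$$

## C Barriers

**Proof of Result 3.** Let $\kappa=c_0\varepsilon$, with $c_0\le1/10$ chosen below. Set $\xi_m=1$ for the first $\lfloor\varepsilon M/2\rfloor$ indices and $\xi_m=1-\kappa$ for the rest. Take $V=I-\xi\xi^\top/|\xi|^2$ and $\ell=V\mathbf 1$. Then $\|T-I\|_{\max}\le2/M$, and $MD(t)$ is the squared distance from $t$ to the line $\{\mathbf 1-r\xi:r\in\mathbb R\}$.

Let $\bar\tau$ be the mean of the $\tau_m$. Suppose $\mathcal L(W)\le1$ and $\bar\tau(W)\le0$. Take $t$ from Result 1, and let $y=\mathbf 1-r\xi$ be its nearest point on the line. If $D(t)\le1/100$, the mean of $y$ is within $0.11$ of $\bar\tau$, so $r\ge0.89$. We then have:

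- If $r\le2+\kappa$, the entries of $y$ in the second group lie in $[-1+\kappa,\,0.2]$. That group contains at least $\varepsilon M/2$ committed coordinates.
- If $r>2+\kappa$, the entries of $y$ in the first group are below $-1-\kappa$.
- If moreover $\bar\tau=0$, then $r\le1.24$, so $|y_m|\le1/4$ for all $m$.

Thus $D(t)\ge\varepsilon\kappa^2/3$ when $\bar\tau\le0$, and $D(t)\ge\varepsilon/100$ when $\bar\tau=0$. Both bounds also hold if $D(t)>1/100$. Result 1 now gives
$$\mathcal L\ge c\,\varepsilon^2\kappa^4\ \text{ on }\{\bar\tau\le0\},\qquad \mathcal L\ge c_1\varepsilon^2\ \text{ on }\{\bar\tau=0\},$$
where $c_1$ does not depend on $c_0$.

Since $D(-\mathbf 1)\le4\kappa^2$, Result 2(a) gives a student with loss at most $C\kappa^2$. This is at most $c_1\varepsilon^2/2$ for small $c_0$. Its units are $-v_m+\delta$ with $|\delta|\le M^{-1/2}$, so it has $\bar\tau=-1+o(1)$. Pad it with zero units to width $K$.

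By the $j=0$ term of (4), $\mathcal L$ is coercive, so it attains its minimum on $\{\bar\tau\le0\}$. The minimiser has $\bar\tau<0$ and is therefore a local minimum, with value between $c\varepsilon^6$ and $c_1\varepsilon^2/2$. Global minima have zero loss and hence $\bar\tau>0$. Every path to one must cross $\{\bar\tau=0\}$. ∎

## D The loss floor

### D.1 Label Cover

An instance is a bipartite graph on $\mathsf U\cup\mathsf V$ in which all vertices of $\mathsf U$ have the same degree, together with a map $\pi_{\mathsf{uv}}:[L]\to[L]$ for each edge. A labelling of the vertices satisfies an edge if $\pi_{\mathsf{uv}}$ sends the label of $\mathsf u$ to the label of $\mathsf v$.

**Theorem (Arora et al., 1998; Raz, 1998).** *For every $\zeta>0$ there is $L$ such that it is NP-hard to distinguish fully satisfiable instances (YES) from instances in which no labelling satisfies more than a fraction $\zeta$ of the edges (NO).*

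Let $\gamma=c_2\varepsilon\sqrt\lambda$, where the absolute constant $c_2$ is fixed in Lemma D2. Choose $\zeta<\varepsilon\gamma^2/1152$, take the corresponding $L$, and fix an integer $n\ge10368L^3/\gamma^4$. All these quantities depend only on $\varepsilon$.

### D.2 Construction of the target

A *block* is a tuple $b\in\mathsf U^n$. Let $\Omega=[L]^n$. For an edge $\mathsf{uv}$, let $\pi^i_{\mathsf{uv}}:\Omega\to\Omega$ apply $\pi_{\mathsf{uv}}$ in position $i$ only. It acts on $\mathbb R^\Omega$ by summing over fibres.

Let $\mathcal X$ be the linear space of families $(x_b)_b$, with $x_b\in\mathbb R^\Omega$, such that for every edge $b_i\mathsf v$,
$$\pi^i_{b_i\mathsf v}\,x_b\ \text{ depends only on }(i,b_{-i},\mathsf v). \tag{6}$$
Here $b_{-i}$ is $b$ with position $i$ removed. These are polynomially many linear equations.

Put $M_0=|\mathsf U|^n2^{|\Omega|}$ and $M=M_0^q$. Index coordinates by triples $(b,\xi,j)$ with $\xi\in\{\pm1\}^\Omega$ and $1\le j\le M/M_0$. Define
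$$\mathcal K=\{y\in\mathbb R^M:\ y_{b,\xi,j}=x_b\cdot\xi\text{ for some }(x_b)\in\mathcal X\}.$$
The orthogonal projector $\Pi$ onto $\mathcal K$ is rational and computable in polynomial time. Its rank is at most $M_0$. Each coordinate is repeated $M/M_0$ times, so $\|\Pi\|_{\max}\le M_0/M$.

Take the target (1) with $V=I-\Pi$ and $\ell=0$. Then $T=I-\Pi$ has the properties in Result 4, and
$$D(t)=\operatorname{dist}(t,\mathcal K)^2/M .$$

In a YES instance, let $x_b$ be the basis vector indexed by the satisfying labels of $b_1,\dots,b_n$. This family obeys (6) and gives a vector $s\in\mathcal K\cap\{\pm1\}^M$. Hence $Vs=\ell$, and the target is a teacher of width $M$.

### D.3 NO instances

Call a block *heavy* if $|x_b|\le3$ and $\|x_b\|_\infty\ge\gamma$.

**Lemma D1.** *In a NO instance, every family in $\mathcal X$ has less than a fraction $\varepsilon/4$ of heavy blocks.*

*Proof.* Fix a heavy block and let $H=\{\alpha:|x_b(\alpha)|\ge\gamma/(2L)\}$. Then $|H|\le36L^2/\gamma^2$. Let $B_i(\alpha)$ be the set of elements of $\Omega$ that differ from $\alpha$ exactly in position $i$. Call $i$ *clean* if
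$$\sum_{\alpha'\in B_i(\alpha)}|x_b(\alpha')|\le\gamma/4\qquad\text{for all }\alpha\in H .$$
For fixed $\alpha$, the sets $B_i(\alpha)$ are disjoint. Each violating set carries squared norm at least $\gamma^2/(16L)$, so at most $144L/\gamma^2$ positions violate the condition. Thus at most $5184L^3/\gamma^4\le n/2$ positions are not clean.

Take a clean $i$ and an edge $b_i\mathsf v$. Let $\Lambda$ be the set of entries of $\pi^i_{b_i\mathsf v}x_b$ that have magnitude at least $\gamma/2$. The fibre through $\alpha$ has at most $L$ elements and lies in $\{\alpha\}\cup B_i(\alpha)$. This has two consequences.

- If $\alpha_b$ indexes an entry of $x_b$ of largest magnitude, then $\pi^i_{b_i\mathsf v}(\alpha_b)\in\Lambda$.
- The fibre of each element of $\Lambda$ contains some $\alpha\in H$, and cleanliness forces $|x_b(\alpha)|\ge\gamma/4$. Hence $|\Lambda|\le144/\gamma^2$.

Now choose $i$ and $b_{-i}$ uniformly at random. Label each $\mathsf u$ by the $i$-th entry of $\alpha_b$, where $b_i=\mathsf u$. By (6), the set $\Lambda$ depends only on $\mathsf v$ once $(i,b_{-i})$ is fixed. Label $\mathsf v$ by the $i$-th entry of a uniform element of $\Lambda$, or arbitrarily if $\Lambda$ is empty.

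For a uniform edge, the pair $(b,i)$ is uniform, because the degrees in $\mathsf U$ are equal. If at least a fraction $\varepsilon/4$ of the blocks were heavy, the expected fraction of satisfied edges would be at least $\frac\varepsilon4\cdot\frac12\cdot\frac{\gamma^2}{144}>\zeta$. This is a contradiction. ∎

**Lemma D2.** *In a NO instance, every $t\in[-1,1]^M$ with at least $\varepsilon M$ committed coordinates has $D(t)\ge c\,\varepsilon\lambda^2$.*

*Proof.* Let $y\in\mathcal K$ be nearest to $t$, and let $(x_b)$ represent it. Put $\omega=\lambda/2$. For a block that is not heavy, let $Y=x_b\cdot\xi$ with $\xi$ uniform, and let $\sigma=|x_b|$. We claim that, for an absolute constant $C_1$,
$$\Pr(|Y|\ge1-\omega)\le C_1\Pr(|Y|\ge1+\omega)+\varepsilon/4. \tag{7}$$

If $\sigma>3$, the Paley–Zygmund inequality and $\mathbb EY^4\le3\sigma^4$ give $\Pr(|Y|\ge2)\ge1/12$. This implies (7).

If $\sigma^2\le\lambda/32$, Hoeffding's inequality bounds the left side by $2e^{-1/(8\sigma^2)}\le2e^{-4/\lambda}\le\varepsilon/4$.

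Otherwise $\|x_b\|_\infty<\gamma$ and $\sigma^2>\lambda/32$. By the Berry–Esseen theorem, the tails of $Y$ are within $C\gamma/\sqrt\lambda=Cc_2\varepsilon$ of those of $\mathcal N(0,\sigma^2)$. The standard Gaussian tail $\bar\Phi$ satisfies $-(\ln\bar\Phi)'(r)\le1+r$ for $r\ge0$, so
$$\ln\frac{\bar\Phi((1-\omega)/\sigma)}{\bar\Phi((1+\omega)/\sigma)}\le\frac\lambda\sigma\Big(1+\frac3{2\sigma}\Big)\le54 .$$
This proves (7) with $C_1=e^{54}$, once $c_2$ is small enough.

Let $\varphi$ be the fraction of coordinates with $|t_m-y_m|\ge\omega$, so that $D(t)\ge\varphi\omega^2$. Every coordinate with $|y_m|\ge1+\omega$ is counted by $\varphi$. So is every committed coordinate with $|y_m|<1-\omega$. Averaging (7) over blocks and using Lemma D1 gives
$$\varepsilon\le\varphi+C_1\varphi+\varepsilon/4+\varepsilon/4 .$$
Hence $\varphi\ge c\varepsilon$. ∎

**Proof of Result 4.** In a large NO instance, Result 1 and Lemma D2 show that every student with $K\le(2-\varepsilon)M$ has $\mathcal L\ge2c\,\psi(\varepsilon)$, for an absolute constant $c$. Students with fewer than $M$ units are padded with zeros.

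Suppose an efficient learner guarantees $c\,\psi(\varepsilon)$. Run it on the constructed target, stopping at its time bound. Evaluate the loss of its output to accuracy $c\,\psi(\varepsilon)/4$ using
$$\mathbb E[\mathrm{ReLU}(w\cdot x)\,\mathrm{ReLU}(w'\cdot x)]=\frac{|w||w'|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big),$$
where $\theta$ is the angle between $w$ and $w'$. Accept if the output has the allowed width and the estimate is below $1.5c\,\psi(\varepsilon)$.

YES instances are accepted with probability at least $2/3$, and NO instances are never accepted. Instances of bounded size are decided directly. Hence NP = RP. ∎

## E The algorithm

### E.1 Recovery up to signs, and width $2M$

We use robust tensor decomposition (Bhaskara et al., 2014, Theorem 2.3), as Awasthi et al. (2021) do. Consider a tensor $\sum_mA_m\otimes B_m\otimes C_m$ whose factors have norms of order one. Suppose the matrices $(A_m)$ and $(B_m)$ have bounded condition number, and each pair $(C_m,C_n)$ with $m\neq n$ has least singular value bounded below. The theorem gives a randomised polynomial-time algorithm that recovers every summand to accuracy $\eta'$. It needs the entries of the tensor to an accuracy inverse-polynomial in the dimensions and $1/\eta'$.

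The degree-8 Hermite tensor of $f$ is a known nonzero multiple of
$$\sum_m\bar v_m^{\otimes3}\otimes\bar v_m^{\otimes3}\otimes|v_m|\bar v_m^{\otimes2},$$
which meets these conditions by (3). This tensor and $\ell=2\,\mathbb E[f(x)x]$ can be estimated by sample means, whose terms have polynomially bounded variance. Tracing out six indices of a summand gives $|v_m|\bar v_m\bar v_m^\top$, whose top eigenpair determines $\pm v_m$.

Formula (1) is unchanged by reordering the $v_m$ or changing their signs. We may therefore assume that, with probability $0.99$, we have $\hat V$ and $\hat\ell$ to any prescribed inverse-polynomial accuracy, and that $\ell=Vs$ for an unknown $s\in\{\pm1\}^M$. Replacing weights $w_k$ by $w_k'$ changes $\sqrt{2\mathcal L}$ by at most $\sum_k|w_k-w_k'|$. We can thus analyse the students below with $V,\ell$ and build them with $\hat V,\hat\ell$.

For $K=2M$, approximately minimise the convex function $|\hat Vt-\hat\ell|^2$ over $[-1,1]^M$ and output (2). Since $s$ is feasible, sufficient accuracy gives loss at most $\eta$. This proves the second part of Result 5.

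For the first part, use accuracy $M^{-3}$ and let $\varepsilon_0$ be a small absolute constant. If $\varepsilon>\varepsilon_0$, apply Result 2(a) with $t=\mathbf 1$. Here $D\le20$, so the loss is at most $C\le C'\psi(\varepsilon)$. From now on, assume $\varepsilon\le\varepsilon_0$.

### E.2 A weakly correlated Gaussian

**Lemma E.** *For fixed $\gamma\in(0,1)$, one can compute in polynomial time $\mu\in[-1,1]^M$ and $\Sigma\succeq0$ such that*
$$\Sigma_{mm}=1-\mu_m^2,\qquad\|\Sigma\|\le\gamma M,\qquad\mathbb E_{y\sim\mathcal N(\mu,\Sigma)}|\hat Vy-\hat\ell|^2\le1/M .$$

*Proof.* Consider pairs $\mathsf p=(\mu,X)$ with $X_{mm}=1$ and $\Sigma=X-\mu\mu^\top\succeq0$. Expectations of quadratics under $\mathcal N(\mu,\Sigma)$ are affine in $\mathsf p$. The pairs that satisfy the last inequality of the lemma therefore form a convex set $\mathcal C_0$, which contains $(s,ss^\top)$. Use the Euclidean norm
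$$\|\mathsf p\|^2=|\mu|^2/M+\|X\|_F^2/M^2\le2 .$$

Given $\mathcal C_j$, find its point $\mathsf p_j$ of least norm, and stop if $\|\Sigma_j\|\le\gamma M$. Otherwise take $\xi$ with $|\xi|^2=1/M$ and $\xi^\top\Sigma_j\xi>\gamma$. Branch over $r$ in a grid of $[-1,1]$ with spacing $\sqrt\gamma/2$. In each branch, form $\mathcal C_{j+1}$ by adding the constraint
$$\mathbb E(\xi\cdot y-r)^2\le\gamma/2 .$$
Since $|\xi\cdot s|\le1$, some branch keeps $(s,ss^\top)$ with slack.

The function $\mathsf p\mapsto\xi^\top\Sigma\xi$ is 3-Lipschitz and is at most $\gamma/2$ on $\mathcal C_{j+1}$. Hence $\|\mathsf p_{j+1}-\mathsf p_j\|\ge\gamma/6$. As $\mathsf p_j$ has least norm in the convex set $\mathcal C_j\supseteq\mathcal C_{j+1}$,
$$\|\mathsf p_{j+1}\|^2\ge\|\mathsf p_j\|^2+\gamma^2/36 .$$
The branch that keeps $(s,ss^\top)$ therefore stops within $72/\gamma^2$ steps. Exploring all branches to that depth takes a constant number of convex programmes.

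On that branch, mixing $(s,ss^\top)$ with weight $M^{-3}$ of $(0,I)$ gives a strictly feasible point with inverse-polynomial margin. The ellipsoid method thus returns feasible points within $o(1)$ of the minimisers. This changes each increment by only $o(1)$. ∎

### E.3 Rounding

Apply Lemma E with $\gamma=\varepsilon^2\lambda^3/10$. Let $p=2M-K=\lceil\varepsilon M\rceil$ and $a_m=1-|\mu_m|$, so that $a_m\le\Sigma_{mm}\le2a_m$. Let $a$ be the $\lceil M/4\rceil$-th smallest of the $a_m$.

We construct $y$ with $|Vy-\ell|=o(1)$, and $t$ with at least $p$ commitments. We then apply Result 2(b) to the target in which $\ell$ is replaced by $Vy$. This target is within $o(1)$ of $f$ in $L^2$, and the defect satisfies $D\le5|t-y|^2/M$. The student uses at most $2M-p=K$ units.

**Case 1: $a\le\lambda^2$.** Take $y=\mu$, and round the $p$ coordinates with smallest $a_m$ to their signs. Then $D\le10\varepsilon a^2\le a^2$, and at least $M/2$ other coordinates have $1-|t_m|\ge a$. The loss is at most $C\varepsilon^2a^2+o(1)\le C\psi(\varepsilon)+o(1)$. If $a=0$, then $D=0$ and no shift is needed.

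**Case 2: $a>\lambda^2$.** Put $\omega=a\lambda\ge\lambda^3$. Draw $g\sim\mathcal N(0,\Sigma)$ and, for a scale $\sigma\ge0$, set
$$y=\mu+\sigma g,\qquad N(\sigma)=\sum_m\chi(y_m),\qquad\chi(r)=\min\{1,(|r|-1+\omega)_+/\omega\}.$$
Each coordinate with $a_m\le a$ satisfies $\Pr(|y_m|\ge1)\ge\bar\Phi(\sqrt a/\sigma)$. For small $\varepsilon_0$, it follows that
$$\mathbb EN(\sqrt\omega)\ge\tfrac M4\bar\Phi(\lambda^{-1/2})\ge cM\sqrt{\varepsilon\lambda}\ge3p .$$
If $N(0)\ge2p$, take $\sigma=0$. Otherwise choose $\sigma\le\sqrt\omega$ with $2p\le\mathbb EN(\sigma)\le3p$. A grid search finds such a value, since $\mathbb EN$ is computable and $(M/\omega)$-Lipschitz.

Each of the following events has probability at least $0.9$.

1. *At least $p$ coordinates have $|y_m|>1-\omega$.* The Gaussian Poincaré inequality gives $\operatorname{Var}N\le\sigma^2\|\Sigma\|M/\omega^2\le\varepsilon^2M^2/10$. By Chebyshev's inequality, $N\ge p$ with probability at least $0.9$.

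2. *The overshoot satisfies $\sum_m(|y_m|-1)_+^2\le240p\omega^2$.* This is immediate if $\sigma=0$. For $Z\sim\mathcal N(0,v)$ and $h,r>0$, comparing densities gives $\Pr(Z>h+r)\le e^{-hr/v}\Pr(Z>h)$. Hence $\mathbb E(Z-h)_+^2\le2(v/h)^2\Pr(Z>h)$. For $|\mu_m|<1$, apply this with $v=\sigma^2(1-\mu_m^2)$ and $h=1\pm\mu_m$, so that $v/h\le2\omega$. Coordinates with $|\mu_m|=1$ have no overshoot. The expected total is at most $8\omega^2\,\mathbb EN\le24p\omega^2$, and Markov's inequality applies.

3. *At least $M/2$ coordinates have $1-|y_m|\ge a/2$.* At least $3M/4$ coordinates have $a_m\ge a$. For each, $\Pr(\sigma|g_m|>a_m/2)\le8\sigma^2/a_m\le8\lambda$. More than $M/4$ of them fail with probability at most $32\lambda\le0.1$.

4. *The linear error satisfies $|\hat Vy-\hat\ell|^2\le10/M$.* This follows from Lemma E, the bound $\sigma\le1$, and Markov's inequality.

All four events can be checked, so a constant number of draws finds a suitable $y$ with probability $0.99$. Form $t$ by clipping $y$ to $[-1,1]^M$ and moving $p$ of the coordinates from event 1 to their signs. Then $|t-y|^2\le241p\omega^2$, so
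$$D\le C\varepsilon a^2\lambda^2\le(a/2)^2 .$$
The coordinates from event 3 are unchanged, because $\omega<a/2$. Result 2(b), with slack $a/2$, gives
$$\mathcal L\le C\varepsilon^2a^2\lambda^4+o(1)\le C\psi(\varepsilon)+o(1).$$
Since $\varepsilon$ is fixed, the $o(1)$ term is absorbed for large $M$. This proves Result 5. ∎

## F Weight decay

**Proof of Result 6.** For $K=2M$, balance the layers of the student from Appendix E.1. Its penalty is $\beta\sum_m|\hat v_m|$, so sufficient accuracy gives $J\le J^*+\beta\kappa$.

Conversely, suppose $J\le J^*+\beta\kappa$, and let $B=\sum_{\nu_k<0}|\nu_k||w_k|$. Formula (4) also holds with signed masses $\nu_k|w_k|$. Its $j=0$ term gives
$$\tfrac12\sum_k(\nu_k^2+|w_k|^2)\ge\sum_k|\nu_k||w_k|\ge\sum_m|v_m|-C\sqrt{\mathcal L}+2B .$$
Hence $\mathcal L+2\beta B\le\beta\kappa+C\beta\sqrt{\mathcal L}$. Since $\beta\le\kappa$, this implies $\sqrt{\mathcal L}\le C\kappa$ and $B\le C\kappa$.

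Delete the units with negative readouts and absorb the remaining readouts into the weights. The function changes by at most $B$ in $L^2$. We obtain a unit-readout student of no greater width with loss at most $C\kappa^2$. If the constant in $\kappa$ is small enough, Result 4 shows that doing this efficiently with $K\le(2-\varepsilon)M$ implies NP = RP. ∎
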